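# Subject-specific variable selection and clustering from one curve per subject in function-on-scalar regression

Claude

*Autonomous unpublished manuscript*

**Abstract:** When the coefficients of a function-on-scalar regression vary by subject, one curve must reveal many coefficient functions. We show that this is possible. Each predictor may be inactive on its own set of subjects and split the others into its own clusters, so no two subjects need share a model. Suppose that the clusters have comparable sizes, the covariates are random and nondegenerate near zero, and the cluster coefficient functions are linearly independent. Without noise, a polynomial-time algorithm recovers every support, cluster and coefficient function with high probability once each cluster has $s\sqrt k$ members, up to logarithms. Here $s$ bounds the active predictors per subject and $k$ the clusters per predictor. An oracle that knows the clusters needs $s$ members in the worst case. Under small noise, errors are confined to entries whose covariate is near zero, and a network with sufficient voting margins repairs them. For standard Gaussian covariates, Gaussian-process coefficients and supports of average size comparable to $s$, about $ks$ scores per curve suffice, at the price of more subjects. We also give a noiseless example, covered by our guarantees, in which the network function-on-scalar Lasso fails for every graph and every tuning.

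**Keywords:** functional data analysis; function-on-scalar regression; individualized variable selection; exact recovery; oracle property

**Mathematics Subject Classification:** 62R10, 62J07, 62H30

## 1. Introduction

Function-on-scalar regression explains a response curve by scalar predictors, each acting through a coefficient function. Variable selection is well developed when all subjects share these functions [2, 3]. The network function-on-scalar Lasso (NFL) of Sha and Li [1] gives every subject its own functions. Building on the network Lasso [4], it penalizes each function and, predictor by predictor, its differences along a graph. The aim is to learn which predictors act on each subject and which subjects share each effect. Selection consistency is left open in [1], and no cluster recovery theorem is proved there.

The obstacle is that each subject has a single covariate vector. Its own design has rank one, however finely its curve is sampled.

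Earlier work supplies the missing information in three ways.

- Graph methods rely on a network that agrees with the clusters [5–7].
- Tang, Xue and Qu [8] study the same predictor-specific subgroups as we do, for longitudinal data. Their subject-level guarantees let the number of regression measurements on each subject diverge.
- Algorithms for mixtures of regressions [9, 10] treat each distinct coefficient vector as a component, which must be sampled repeatedly.

None of these covers $n$ subjects with $n$ different models, one covariate vector each, and no informative graph. If the covariates are ignored, the problem becomes dictionary learning, where the guarantees in [11–13] require random or semirandom supports.

We show that the functional response can itself supply the information. Subjects with $x_{id}\approx0$ serve as controls for predictor $d$. A linear functional that nearly vanishes on their curves must nearly annihilate the effects of all other predictors. Applied to a new curve, such functionals isolate that subject's response to predictor $d$. This step is related to sliced average variance estimation [14] and to the null-vector method of phase retrieval [15], with the roles of response and covariate exchanged. We also borrow decorrelation and successive cancellation from multiuser detection [16].

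The results are as follows. All recovery guarantees assume random covariates and clusters of comparable sizes.

1. For linearly independent coefficient functions and no noise, we recover all supports and clusters in polynomial time. With boundedly many clusters per predictor, the cluster size required is within logarithmic factors of the oracle's worst-case requirement. The covariate law may be unknown and correlated, and the method is stable under small noise (Theorem 1).
2. For Gaussian-process coefficients and standard Gaussian covariates, the number of scores need only be of the order of the support size, up to logarithms and the number of clusters per predictor. This requires more subjects and an average support size comparable to the largest (Theorem 2).
3. A vote on a network with sufficient margins yields exact selection and clustering under noise, together with the oracle estimator (Theorem 3).
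4. We prove lower bounds on the cluster size, the number of scores and the effect of noise (Theorem 4). We also show that NFL cannot attain the guarantee in item 1 (Proposition 1).

Section 2 gives the model, Section 3 the guarantees and algorithms, and Section 4 the lower bounds. Section 5 concludes. Proofs are in the Appendix.

## 2. The subject-specific function-on-scalar model

### 2.1. Preliminaries

Let $\mathcal H$ be a separable Hilbert space. We observe $x_i\in\mathbb R^p$ and
$$y_i=\sum_{d=1}^p x_{id}\beta_d^i+\varepsilon_i\in\mathcal H,\qquad i=1,\dots,n.\tag{2.1}$$
With $\|\beta^i\|_{\mathcal H,1}=\sum_d\|\beta^i_d\|_{\mathcal H}$, NFL minimizes
$$\frac12\sum_i\Big\|y_i-\sum_dx_{id}\beta^i_d\Big\|_{\mathcal H}^2+\alpha_1\sum_i\|\beta^i\|_{\mathcal H,1}+\alpha_2\sum_{(i,j)\in\mathcal E}\omega_{ij}\|\beta^i-\beta^j\|_{\mathcal H,1}.\tag{2.2}$$

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $L=\log(3np)$. A random vector $v$ is $\mathrm{SG}(M)$ if $\mathbb Ee^{a^\top v}\le e^{a^\top Ma/2}$ for all $a$.

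### 2.2. Supports and clusters

The penalties in (2.2) favor coefficients of the form
$$\beta_d^i=\theta_{d,z_{id}},\qquad z_{id}\in\{0,1,\dots,k_d\},\qquad\theta_{d,0}=0.$$
We call $z_{id}$ a *label*. Label $0$ means that predictor $d$ is inactive for subject $i$. Estimated labels are compared with true ones after one renaming of the nonzero labels of each predictor.

A *cluster* is a pair $c=(d,g)$ with $g\ge1$. Its members form the set $\mathcal V_c=\{i:z_{id}=g\}$, and $c\ni i$ means $i\in\mathcal V_c$. Let $\mathcal C_d$ be the set of clusters of predictor $d$, and let $N=\sum_dk_d\ge1$. Then
$$y_i=\sum_cw_{ic}\theta_c+\varepsilon_i,\qquad w_{ic}=x_{id}\mathbf 1\{i\in\mathcal V_c\}\quad(c\in\mathcal C_d).$$
The *oracle estimator* regresses the entire curves on the true $n\times N$ matrix $W=(w_{ic})$.

Labels will be estimated from $K$ scores. Fix a continuous linear map $\Phi:\mathcal H\to\mathbb R^K$, such as a truncated basis expansion, and put
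$$u_i=\Phi y_i,\qquad b_c=\Phi\theta_c,\qquad\xi_i=\Phi\varepsilon_i.$$

## 3. Theoretical properties and computation

### 3.1. Statistical guarantees

Fix $\kappa\ge1$. The constants $C_0$ and $C_1$ depend only on $\kappa$.

**Assumption 1.** The labels are deterministic and $k_d\le k$ for all $d$. Each subject has at most $s$ nonzero labels, and $m\le|\mathcal V_c|\le\kappa m$ for all $c$.

**Assumption 2.** The variables $x_1,\dots,x_n,\varepsilon_1,\dots,\varepsilon_n$ are independent. Each $\xi_i$ has covariance $\Gamma$ and is $\mathrm{SG}(\kappa\Gamma)$.

**Assumption 3.** Each $x_i$ is $\mathrm{SG}(\kappa I)$. For all $i,d$ and $0<t\le1$,
$$\mathbb E[x_ix_i^\top;|x_{id}|>1]\succeq I/\kappa,\qquad t/\kappa\le\mathbb P(|x_{id}|\le t)\le\kappa t.$$
Given $|x_{id}|\le t$, the second-moment matrix of the other coordinates of $x_i$ has eigenvalues in $[1/\kappa,\kappa]$.

**Assumption 4.** There are vectors $a_c\in\mathbb R^K$ with $a_c^\top b_{c'}=\mathbf 1\{c=c'\}$ and $a_c^\top\Gamma a_c\le\sigma^2$.

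**Remark 1.** Assumption 1 imposes no relation between the partitions of different predictors. Assumption 3 holds for $x_i\sim N(0,\Omega_i)$ with spectra bounded away from $0$ and $\infty$. It excludes binary covariates and an intercept.

**Remark 2.** Assumption 4 says that the $b_c$ are linearly independent. If $\Gamma$ is invertible, one may take $1/\sigma$ to be the smallest Mahalanobis distance from one $b_c$ to the span of the others.

**Theorem 1.** *Let Assumptions 1–4 hold, with*
$$m\ge C_0(s+L)L\sqrt{k+L},\qquad n\ge C_0KL\sqrt{k+L},\qquad\sigma^2\le\frac{m}{C_0\,nk(k+L)}.\tag{3.1}$$
*Then Algorithm 1 has the following properties.*

*(a) With probability at least $1-(np)^{-5}$, it finds every $k_d$ and every label $z_{id}$ with*
$$|x_{id}|>\tau:=C_1\sigma\sqrt{nL/m}.$$

*(b) For each predictor, the expected fraction of wrong labels is at most $C_1k\sigma+(np)^{-5}$.*

*(c) If there is no noise, then $\hat\beta_d^i=\beta_d^i$ for all $i,d$ with probability at least $1-(np)^{-5}$.*

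**Remark 3.** Without noise, one can use coordinates in the span of the observed curves. Assumption 4 then asks only that the functions $\theta_c$ be linearly independent. Since $K=N\le ns/m$, only the first condition in (3.1) remains. For $k\le L\le s$, it suffices that $m\ge 3C_0sL^{3/2}$. The number of predictors enters only through $L$.

Assumption 4 forces $K\ge N$. For random coefficient functions, far fewer scores are enough.

**Theorem 2.** *Let Assumptions 1 and 2 hold, with $x_i\sim N(0,I)$ and $s\le\kappa Nm/n$. Let the $\theta_c$ be i.i.d. centered Gaussian elements, independent of the covariates and errors, whose scores have an invertible covariance $\Lambda$. Suppose that $\Gamma\preceq\nu^2\Lambda$ with $\nu^2\le s$, and that*
$$C_0ksL^2\le K\le N/16,\qquad n\ge C_0kL^3N^2/K.\tag{3.2}$$
*Then, with probability at least $1-(np)^{-5}$, Algorithm 2 finds every $k_d$ and every label with*
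$$|x_{id}|>\tau:=C_1\nu\sqrt{kL/K}.$$
*If there is no noise, it returns every $\beta_d^i$ exactly, with the same probability.*

Neither $\Lambda$ nor $\Gamma$ needs to be known. The condition $\nu^2\le s$ allows noise as large as a subject's whole signal.

Both theorems identify which labels are in doubt, and a network can supply these. Fix a graph on the subjects, with degrees $D_i$. Let $\mu_{id}$ be the positive part of the number of neighbors of $i$ that share its label for predictor $d$, minus the largest number carrying any one other label.

**Theorem 3.** *In the setting of Theorem 1 or 2, replace each estimated label with $|x_{id}|\le\tau$ by the most frequent estimated label among the neighbors $j$ with $|x_{jd}|>\tau$. Break ties arbitrarily among the labels found, and refit by least squares. With probability at least*
$$1-(np)^{-5}-\sum_{d:\,k_d\ge1}\ \sum_{i=1}^n\binom{D_i}{\mu_{id}}(\kappa\tau)^{\mu_{id}+1},\tag{3.3}$$
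*all supports and clusters are correct and the result equals the oracle estimator.*

For example, suppose that $\mu_{id}\ge\max(\gamma D_i,2L)$ and $\kappa\tau\le\gamma/e^2$ for some $\gamma\in(0,1]$. Then the double sum is at most $1/(np)$. For fixed $\gamma$, $k$ and $n/m$, exact recovery in the setting of Theorem 1 thus needs only that $\sigma\sqrt L$ be a small constant.

### 3.2. Computational implementation

Both algorithms work in the span of the scores and use a small constant $\eta=\eta(\kappa)$. They split the subjects into halves $I_1,I_2$ by independent fair coins. They finish by regressing the entire curves on the estimated $W$, so the coefficient functions are not truncated.

They share a routine called *linking*. Given points $\varphi_i$, add the origin and join two points if their distance is at most $\sqrt\eta\max_i|\varphi_i|$. The connected component of the origin receives label $0$. The other components receive labels $1,2,\dots$.

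#### 3.2.1. Linearly independent scores

**Algorithm 1.** Put $t=\eta/\sqrt{k+L}$. For each predictor $d$, let $J_l=\{i\in I_l:|x_{id}|>1\}$ and proceed as follows.

1. Form
$$S=\frac1n\sum_{i\in I_1}u_iu_i^\top,\qquad S_d=\frac1{nt}\sum_{i\in I_1,\ |x_{id}|\le t}u_iu_i^\top.$$
Let the columns of $F$ be $S$-orthonormal eigenvectors of $S_df=\lambda Sf$ for all eigenvalues $\lambda\le t$. If there are none, set all labels of $d$ to $0$ and skip Steps 2–4.
2. Label $J_2$ by linking the points $\varphi_i=F^\top u_i/x_{id}$.
3. For each cluster $c$ found, regress the estimated $w_{ic}$ on $u_i$ over $J_2$, obtaining $\hat a_c$. Assign $i\in I_1$ to $c$ if $c$ is the only cluster with $\hat a_c^\top u_i/x_{id}>1/2$. If no cluster qualifies, assign label $0$.
4. Repeat Step 3 with the halves exchanged, which labels all of $I_2$.

#### 3.2.2. Few scores

Let $\psi(x)$ be the affine function of $\mathbf 1\{|x|>1\}$ satisfying $\mathbb E\psi(x)=0$ and $\mathbb E[x^2\psi(x)]=1$ for $x\sim N(0,1)$.

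**Algorithm 2.**

1. For use on each half, compute from the *other* half
$$S=\frac2n\sum_ju_ju_j^\top,\qquad T_d=\frac2n\sum_j\psi(x_{jd})u_ju_j^\top.$$
Let $F$ contain $S$-orthonormal eigenvectors of $T_df=\lambda Sf$ for all $\lambda\ge\eta^{-1}L\sqrt{K/n}$. Put $\hat P_d=SFF^\top$.
2. For each $d$, link the points $\hat P_du_i/x_{id}$ with $|x_{id}|>1$, pooled over both halves. Use the Mahalanobis norm of $n^{-1}\sum_{i\le n}u_iu_i^\top$. Call these points and the origin *pilots*.
3. For $r=1,\frac12,\frac14,\dots$, until all labels are assigned, do the following in each half. Regress the $u_i$ on the $N$ estimated variables $w_{ic}\mathbf 1\{|w_{ic}|>r\}$, obtaining residuals $\tilde u_i$. If $r/2<|x_{id}|\le r$, give $(i,d)$ the label of the pilot nearest to $\hat P_d\tilde u_i/x_{id}$.

Algorithm 1 uses polynomially many eigenvalue, least squares and distance computations. So does Algorithm 2, which with high probability stops after $O(L)$ rounds.

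## 4. Lower bounds and comparison with NFL

### 4.1. Limits for every estimator

In parts (b) and (c) below, $x_i\sim N(0,I)$ and $\xi_i\sim N(0,\Gamma)$ are independent, with $\Gamma$ invertible. Estimators see the covariates and scores. They may be randomized and may know $\Gamma$ and all $b_c$. Put
$$\Delta=\max_c|\Gamma^{-1/2}b_c|,\qquad\bar\Delta=\big\|\Gamma^{-1/2}(b_c)_c\big\|,$$
where $(b_c)_c$ is the $K\times N$ matrix of coefficient scores.

For part (c), fix the numbers $k_d\le k$. Let $\mathcal Z$ be any family of label arrays closed under renaming, such as the arrays with few cut edges in a given graph. Fix a loss with values in $[0,1]$ that is unchanged by renaming either argument. Let $R(q)$ be the minimax risk over $\mathcal Z$ when the labels are observed directly, except that each is erased independently with probability $q$.

**Theorem 4.**

*(a) Suppose every subject has $s$ active predictors and every cluster has $m<s$ members. Then the $\theta_c$ are not determined by the data, even with known labels and no noise.*

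*(b) Let $k_d=1$ for all $d$, and let the labels be i.i.d. Bernoulli$(s/p)$ with $s\le p/2$. If some estimator makes at most $ns/4$ label errors in expectation, then*
$$K\log(1+s\Delta^2/K)\ge\frac s2\log(p/s).$$

*(c) Every estimator has maximal risk at least $R(q_-)$ over $\mathcal Z$, where*
$$q_-=e^{-3/2}\,\mathbb P\big(|x_{11}|\le1/(\sqrt k\,\bar\Delta)\big).$$
*If the hypotheses of Theorem 1 hold throughout $\mathcal Z$ with common parameters, then an estimator that knows neither $\Gamma$ nor the $b_c$ has maximal risk at most $R(q_+)+(np)^{-5}$, where $q_+=\mathbb P(|x_{11}|\le\tau)$.*

For bounded $k$, part (a) matches the cluster size in Theorem 1 up to logarithms. Part (b) does the same for the number of scores in Theorem 2, when $\Delta$ is polynomially bounded. It also shows why a functional response matters: for $K=1$, the signal-to-noise ratio must be exponential in $s$.

When $k$, $n/m$ and $\sigma\bar\Delta$ are bounded, part (c) gives $q_-\asymp\sigma$ and $q_+\asymp\sigma\sqrt L$. In this regime, whatever the graph, label estimation lies between two erasure problems whose erasure rates differ by a factor of order $\sqrt L$.

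### 4.2. Limits of NFL

The error bound in [1] assumes a restricted eigenvalue condition for $Z=\mathrm{diag}(x_1^\top,\dots,x_n^\top)$. This condition cannot hold when $p\ge2$. Some nonzero vector supported on two coordinates of one subject lies in $\ker Z$, and it belongs to the cone of its larger coordinate. The estimator itself also has a limitation.

**Proposition 1.** *Let $p\ge256$, $k_d=1$ for all $d$, $x_i\ne0$ and $\varepsilon_i=0$. Let the $\theta_c$ be orthonormal. Suppose each subject has at least $p/4$ active predictors and any two subjects differ in at least $p/4$ labels. For every weighted graph and all $\alpha_1>0$, $\alpha_2\ge0$, each minimizer of (2.2) satisfies*
$$\sum_i\lambda_i\|\hat\beta^i-\beta^i\|_{\mathcal H,1}\ge\frac p{16}\sum_i\lambda_i,\qquad\lambda_i=\alpha_1+\alpha_2\sum_j\omega_{ij}.$$

The error is therefore of the same order as that of the zero estimator, even if the graph and tuning depend on the data. By Hoeffding's inequality, labels drawn by fair coins meet the hypotheses with probability at least $1-n^2e^{-p/8}$. With standard Gaussian covariates and $CpL^{3/2}\le n\le e^{p/20}$, for a large absolute constant $C$, Theorem 1 recovers this example exactly with high probability.

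## 5. Conclusions

Under the stated conditions, one curve per subject determines that subject's active predictors and clusters in the absence of noise. Under noise, the curves settle every label whose covariate is not small, and a suitable network settles the rest. This gives a selection guarantee of the kind sought in [1], for random covariates and by a different estimator.

We have not treated very unequal cluster sizes, discrete covariates, or a truncation basis estimated from the same noisy sample. We do not know whether the factor $\sqrt k$ in Theorem 1 or the sample size $N^2/K$ in Theorem 2 is necessary.

## Appendix

Put $\rho=m/n$ and $\Sigma_i=\sum_{c\ni i}b_cb_c^\top+\Gamma$. The clusters containing $i$ belong to distinct predictors, so $u_i$ is $\mathrm{SG}(\kappa\Sigma_i)$.

We first choose $\eta$ small and then $C_0\ge\eta^{-2}$ large. The constant $C$ and those implicit in $\lesssim$ and $\asymp$ depend on $\kappa$ but not on these choices. An event is *likely* if it fails with probability at most $e^{-20L}$. Each proof intersects at most $e^{10L}$ likely events, which gives the stated probabilities.

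### A.1. Two lemmas

**Lemma 1.** *(i) If $v$ is $\mathrm{SG}(M)$, then $\mathbb P(|v|^2>2\operatorname{tr}M+3r\|M\|)\le e^{-r}$.*

*(ii) Let $v_1,\dots,v_n$ be independent vectors of dimension at most $np$. Suppose $|v_i|\le|v_i'|$, where $v_i'$ is $\mathrm{SG}(M_i)$ and $\operatorname{tr}M_i+L\|M_i\|\le R$. With $V=\|\sum_i\mathbb Ev_iv_i^\top\|$, it is likely that*
$$\Big\|\sum_i(v_iv_i^\top-\mathbb Ev_iv_i^\top)\Big\|\lesssim\sqrt{VRL}+RL.$$

*Proof.* Part (i) follows from [17], which gives the smaller threshold $\operatorname{tr}M+2\sqrt{r\operatorname{tr}M^2}+2r\|M\|$.

For (ii), replace $v_i$ by $0$ when $|v_i|^2>CR$. For large $C$, part (i) shows that this changes no vector, except with probability $e^{-21L}$. By Cauchy–Schwarz, it changes each second-moment matrix by at most $R/n$ in norm.

The matrix Bernstein inequality [18] states that independent centered symmetric $D\times D$ matrices with $\|X_i\|\le R'$ satisfy
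$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge r\Big)\le2D\exp\Big(-\frac{r^2/2}{\|\sum\mathbb EX_i^2\|+R'r/3}\Big).$$
Apply it to the centered truncated summands, for which $R'\lesssim R$ and $\|\sum\mathbb EX_i^2\|\lesssim RV$. ∎

**Lemma 2.** *Consider at least two centers, one of them the origin, with mutual distances $\asymp\delta$. Suppose every point is within $C\eta\delta$ of its center and every nonzero center has a point. For small $\eta$, linking groups the points by their centers.*

*Proof.* The linking radius is $\asymp\sqrt\eta\,\delta$. Distances within a group are $\lesssim\eta\delta$, and distances between groups are $\gtrsim\delta$. ∎

### A.2. Proof of Theorem 1

**Part 1. Normalization.** All scores lie almost surely in the range of $\Sigma=\rho\sum_cb_cb_c^\top+\Gamma$. We work in this range; (A.3) will show that the first half spans it. The algorithm is unaffected by invertible changes of coordinates, so assume $\Sigma=I$. Then
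$$\Sigma_i\preceq I/\rho,\qquad\operatorname{tr}\Sigma_i\le s/\rho+K,\qquad I\preceq\frac1n\sum_i\Sigma_i\preceq\kappa I.\tag{A.1}$$

Assumption 3 and Cauchy–Schwarz give $\mathbb P(|x_{id}|>1)\gtrsim1$. Since $\xi_i$ is centered and independent of $x_i$, Assumption 3 also gives
$$\mathbb E[u_iu_i^\top;|x_{id}|>1]\succeq\Sigma_i/C,\qquad\mathbb E[u_iu_i^\top;|x_{id}|\le r]\preceq Cr\Sigma_i\quad(r>0).\tag{A.2}$$

Lemma 1(ii) applies with $R=\kappa\{(s+L)/\rho+K\}$, and (3.1) gives $RL\le2\kappa nt/(\eta C_0)$. For large $C_0$, it is therefore likely that
$$S\ \text{ and }\ \frac1n\sum_{i\in J_l}u_iu_i^\top\ \text{ have all eigenvalues }\asymp1,\qquad\|S_d-\mathbb ES_d\|\le\eta.\tag{A.3}$$

**Part 2. The spectral gap.** Fix $d$. Let $A$ and $B$ have columns $a_c$ and $b_c$, $c\in\mathcal C_d$. Then $B^\top A=I$ and $\|B\|\le\rho^{-1/2}$.

If $B^\top f=0$, then $f^\top u_i$ does not involve $x_{id}$. By Assumption 3,
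$$\mathbb E[(f^\top u_i)^2;|x_{id}|\le t]\ge t\kappa^{-2}f^\top\Sigma_if.$$
With (A.1) and (A.3), this yields
$$f^\top S_df\gtrsim|f|^2\qquad\text{on }\ker B^\top.\tag{A.4}$$

Next let $f=Av$. Condition (3.1) gives $k\sigma^2\le\rho t^2$. Since $|f|^2=\rho|v|^2+f^\top\Gamma f$ and $f^\top\Gamma f\le k\sigma^2|v|^2$,
$$\rho|v|^2\le|Av|^2\le2\rho|v|^2.\tag{A.5}$$
Writing $e_g$ for the coordinate vectors and $e_0=0$, we have
$$A^\top u_i=x_{id}e_{z_{id}}+A^\top\xi_i.\tag{A.6}$$

Since $tm\ge L$, Chernoff's bound makes it likely that the sum defining $S_d$ contains $O(tm)$ members of each cluster and $O(tn)$ subjects in total. Conditionally on the covariates and coins, Lemma 1(i) bounds the sum of $(a_c^\top\xi_i)^2$ over these subjects by $C\sigma^2tn$. Thus
$$f^\top S_df\lesssim(\rho t^2+k\sigma^2)|v|^2\lesssim t^2|f|^2\qquad\text{on the range of }A.\tag{A.7}$$

The subspace in (A.7) has dimension $k_d$, and that in (A.4) has codimension $k_d$. By the Courant–Fischer theorem, the problem $S_df=\lambda Sf$ has $k_d$ eigenvalues at most $Ct^2$, and the rest are at least $1/C$. For small $\eta$ we have $Ct^2<t<1/C$. Hence $F$ has exactly $k_d$ columns. This settles the case $k_d=0$, so assume $k_d\ge1$.

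**Part 3. The labels on $J_2$.** Put $G=B^\top F$ and $H=F-AG$, so that $B^\top H=0$. The singular values of $F$ are $\asymp1$. Hence $\|G\|\lesssim\rho^{-1/2}$ and $\|AG\|\lesssim1$. For a unit vector $v$, (A.4) and (A.7) give
$$|Hv|\lesssim|S_d^{1/2}Hv|\le|S_d^{1/2}Fv|+|S_d^{1/2}AGv|\lesssim t.$$
Consequently $|AGv|\ge|Fv|-|Hv|\gtrsim1$. By (A.5), all singular values of $G$ are $\asymp\rho^{-1/2}$. The centers $G^\top e_g$, $0\le g\le k_d$, therefore have mutual distances $\asymp\rho^{-1/2}$.

By (A.6),
$$F^\top u_i=x_{id}G^\top e_{z_{id}}+G^\top A^\top\xi_i+H^\top u_i.$$
Condition on the coins and the first half, which fixes $G$ and $H$. For $i\in I_2$, Lemma 1(i) and (A.1) make it likely that
$$|H^\top u_i|^2\lesssim(k+L)t^2/\rho=\eta^2/\rho,\qquad|A^\top\xi_i|^2\lesssim k\sigma^2L\le\eta^2.$$
So each $\varphi_i$ with $i\in J_2$ is within $C\eta\rho^{-1/2}$ of its center. A cluster misses $J_2$ with probability at most $(1-1/C)^m$, so it likely meets $J_2$. Lemma 2 shows that Step 2 is correct.

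**Part 4. The remaining labels.** For $l=1,2$, let $\hat a_c^{\,l}$ be the regression of the *true* $w_{ic}$ on $u_i$ over $J_l$. It depends only on the coins and half $l$. Since $w_{ic}=a_c^\top u_i-a_c^\top\xi_i$ and least squares is a projection, it is likely that
$$\sum_{i\in J_l}\{(\hat a_c^{\,l}-a_c)^\top u_i\}^2\le\sum_{i\in J_l}(a_c^\top\xi_i)^2\lesssim n\sigma^2.$$
By (A.3), $|\hat a_c^{\,l}-a_c|\lesssim\sigma$. Condition on the coins and on a realization of half $l$ with this property.

For $i$ in the other half, put
$$E_{ic}=(\hat a_c^{\,l})^\top u_i-w_{ic}=(\hat a_c^{\,l}-a_c)^\top u_i+a_c^\top\xi_i.$$
This variable is $\mathrm{SG}(Cv_{ic}^2)$, where $v_{ic}^2=(\hat a_c^{\,l}-a_c)^\top\Sigma_i(\hat a_c^{\,l}-a_c)+\sigma^2$. By (A.1),
$$\max_iv_{ic}^2\lesssim\sigma^2/\rho,\qquad\sum_iv_{ic}^2\lesssim n\sigma^2.\tag{A.8}$$

The label is correct whenever $2|E_{ic}|<|x_{id}|$ for all $c\in\mathcal C_d$. For large $C_1$, it is likely that $2|E_{ic}|\le\tau$. For large $C_0$, we have $\tau<1$. By Part 3, Step 3 uses $\hat a_c^{\,2}$. It therefore labels $J_1$ correctly, so Step 4 uses $\hat a_c^{\,1}$. This proves (a).

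For (b), we may assume $\sigma>0$. Write $v=v_{ic}$. By (A.2) and Assumption 3, $\mathbb E[E_{ic}^2;|x_{id}|\le r]\lesssim rv^2$. Markov's inequality gives
$$\begin{aligned}\mathbb P(|x_{id}|\le2|E_{ic}|)&\le\mathbb P(|x_{id}|\le v)+\sum_{j\ge0}\mathbb P\big(|x_{id}|\le2^{j+1}v,\ 2|E_{ic}|>2^jv\big)\\&\lesssim v+\sum_{j\ge0}2^{-j}v.\end{aligned}$$
Summing over $i$ and $c\in\mathcal C_d$, and using (A.8), bounds the expected number of such events by $Cnk\sigma$. Adding the failure probability proves (b).

Without noise, take $\sigma=0$. Almost surely no covariate vanishes, so (a) gives every label. Moreover $w_{ic}=a_c^\top u_i$, and (A.3) shows that $W$ has rank $N$. The final regression returns each $\theta_c$, which proves (c). ∎

### A.3. Proof of Theorem 2

Take $C_1=1/\eta$. Then $\tau\le1$ by (3.2). Put
$$M_d=\sum_{c\in\mathcal C_d}\frac{|\mathcal V_c|}nb_cb_c^\top,\qquad\Sigma=\sum_dM_d+\Gamma,\qquad\Sigma_{-d}=\Sigma-M_d,\qquad\delta^2=K/s.$$
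Let $B_d$ have columns $b_c$, $c\in\mathcal C_d$. Let $P_d$ be the projector onto its range that is orthogonal for the inner product $\Sigma^{-1}$.

**Part 1. Geometry of the coefficients.** First use coordinates with $\Lambda=I$. The singular values of an $a\times b$ standard Gaussian matrix with $a\ge b$ lie within $\sqrt b+r$ of $\sqrt a$, except with probability $2e^{-r^2/2}$ [19, Corollary 5.35]. Since $\rho N\asymp s$ and $\Gamma\preceq sI$, the following are likely:

- All eigenvalues of $\Sigma$ and $\Sigma_{-d}$ are $\asymp s$.
- All singular values of $B_d$ and of $(b_c)_{c\ni i}$ are $\asymp\sqrt K$.

For $c\in\mathcal C_d$ and $c'\notin\mathcal C_d$, the vector $b_c$ is independent of $\Sigma_{-d}^{-1}b_{c'}$. So it is also likely that
$$|b_c^\top\Sigma_{-d}^{-1}b_{c'}|\lesssim\sqrt{KL}/s.$$

The columns of $\Sigma\Sigma_{-d}^{-1}B_d=B_d+M_d\Sigma_{-d}^{-1}B_d$ lie in the range of $B_d$. Hence $\Sigma_{-d}^{-1}B_d$ and $\Sigma^{-1}B_d$ have the same range, and
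$$P_d=B_d(B_d^\top\Sigma_{-d}^{-1}B_d)^{-1}B_d^\top\Sigma_{-d}^{-1}.$$
Using $\Sigma^{-1}\preceq\Sigma_{-d}^{-1}$, we obtain
$$|\Sigma^{-1/2}P_db_{c'}|^2\lesssim\frac sK\cdot\frac{kKL}{s^2}=\frac{kL}s.$$

Condition on coefficients with these properties, and change coordinates so that $\Sigma=I$. The singular values of $B_d$ and $(b_c)_{c\ni i}$ are now $\asymp\delta$. The positive eigenvalues of $M_d$ are $\asymp\rho\delta^2\asymp K/N$. Moreover,
$$\|\Gamma\|\lesssim\frac{\nu^2}s,\qquad\operatorname{tr}\Sigma_i\lesssim K,\qquad\sum_{c\ni i,\ c\notin\mathcal C_d}|P_db_c|^2\lesssim kL\le\frac{\eta^2\delta^2}L.\tag{A.9}$$

**Part 2. The pilots.** We have $\mathbb ES=I$ and $\mathbb ET_d=M_d$. By (3.2),
$$\epsilon:=L\sqrt{K/n}\le\frac{K/N}{\sqrt{C_0kL}}.$$
The matrix $T_d$ is a linear combination of two sums covered by Lemma 1(ii), with $R\lesssim KL$. It is therefore likely that $\|S-I\|\lesssim\epsilon$ and $\|S^{-1/2}T_dS^{-1/2}-M_d\|\lesssim\epsilon$. By Weyl's inequality, the threshold $\epsilon/\eta$ selects exactly $k_d$ eigenvalues. If $k_d=0$, all labels of $d$ are correctly set to $0$.

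The Davis–Kahan theorem [20] bounds the change in a spectral projector by a constant times the norm of the perturbation divided by the spectral gap. Conjugation by $S^{1/2}$ adds $O(\epsilon)$. Thus
$$\|\hat P_d-P_d\|\lesssim\epsilon N/K\le\eta/\sqrt{kL}.$$
This difference has rank at most $2k$. Put $h_{dc}=\hat P_db_c-\mathbf 1\{c\in\mathcal C_d\}b_c$. Part 1 then gives, for every $i$,
$$\sum_{c\ni i}|h_{dc}|^2\lesssim\frac{\eta^2\delta^2}L,\qquad\operatorname{tr}(\hat P_d\Gamma\hat P_d^\top)\lesssim\frac{k\nu^2}s=\frac{\eta^2\delta^2\tau^2}L.\tag{A.10}$$

Condition on the coins and on the half used to compute $\hat P_d$. For $i$ in the other half,
$$\hat P_du_i-x_{id}\Phi\beta_d^i=\sum_{c\ni i}w_{ic}h_{dc}+\hat P_d\xi_i.$$
By (A.10) and Lemma 1(i), this vector likely has norm $\lesssim\eta\delta$. The centers $0$ and $b_c$, $c\in\mathcal C_d$, have mutual distances $\asymp\delta$. The norm used in Step 2 is within a factor $2$ of the Euclidean norm. Finally,
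$$m\ge ns/(\kappa N)\gtrsim C_0sL^3,\tag{A.11}$$
so each cluster likely has a pilot. By Lemma 2, Step 2 is correct.

**Part 3. Cancellation.** It is likely that $|x_{id}|\ge e^{-20L}$, so only $O(L)$ rounds need be considered. Fix a half and a dyadic $r\in(\tau,1]$. Let $W^r$ have the *true* entries $w_{ic}\mathbf 1\{|w_{ic}|>r\}$ on this half. Let $\Pi$ be the orthogonal projector onto its column space.

The matrix $\mathbb E[(W^r)^\top W^r]$ is diagonal, with entries $\asymp m$. By Lemma 1 with $R=s+L$ and by (A.11), it is likely that $(W^r)^\top W^r\succeq mI/C$ and that each row of $W^r$ has squared norm $\lesssim sL$. Hence
$$\sum_j\Pi_{ij}^2=\Pi_{ii}\lesssim sL/m\lesssim\eta^2/L.\tag{A.12}$$

The residuals from regression on $W^r$ are
$$\tilde u_i=\zeta_i-\sum_j\Pi_{ij}\zeta_j,\qquad\zeta_j=\sum_cw_{jc}\mathbf 1\{|w_{jc}|\le r\}b_c+\xi_j.$$
Condition on the coins, the other half, the absolute values of all covariates, and the signs of the covariates whose absolute value exceeds $r$. This fixes $\Pi$ and $\hat P_d$. The remaining signs are independent and uniform, and are independent of the errors.

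By (A.10), the vectors $\hat P_d\zeta_j$ are then independent and sub-Gaussian, with matrices of trace $\lesssim\delta^2r^2$. By (A.12), the sum $\sum_j\Pi_{ij}\hat P_d\zeta_j$ is sub-Gaussian with a matrix of trace $\lesssim\eta^2\delta^2r^2/L$. If $|x_{id}|\le r$, then (A.10) gives the same bound for $\hat P_d\zeta_i-x_{id}\Phi\beta_d^i$. Lemma 1(i) makes it likely that
$$\big|\hat P_d\tilde u_i/x_{id}-\Phi\beta_d^i\big|\lesssim\eta\delta\qquad\text{whenever }r/2<|x_{id}|\le r.$$
The nearest pilot then has the correct label.

These events were defined through the true $W^r$, so they do not depend on the algorithm's earlier decisions. On their intersection, induction shows that each round with $r>\tau$ uses the true $W^r$ and assigns only correct labels. This covers every pair with $|x_{id}|>\tau$.

Without noise, take $\nu=0$, so that all labels are correct. The bound on $(W^r)^\top W^r$ also holds for $r=0$. Hence $W$ has rank $N$ and the final regression is exact. ∎

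### A.4. Proof of Theorem 3

Work on the event of Theorem 1(a) or Theorem 2. Predictors with $k_d=0$ have only zero labels. For the other predictors, an error at $(i,d)$ requires $|x_{id}|\le\tau$. It also requires $|x_{jd}|\le\tau$ for at least $\mu_{id}$ neighbors $j$, since otherwise the correct label keeps a strict plurality.

These events are independent across subjects, and each has probability at most $\kappa\tau$. A union bound gives (3.3). With correct labels, the refit is the oracle estimator. ∎

### A.5. Proof of Theorem 4

**Part (a).** Here $N=ns/m>n$, so $Wv=0$ for some $v\ne0$. Replacing $\theta_c$ by $\theta_c+v_cf$, for any $f\in\mathcal H$, leaves the data unchanged. For small $f$ it also preserves linear independence.

**Part (b).** Some subject $i$ has at most $s/4$ expected errors. The data of the other subjects are independent of $(z_i,x_i,u_i)$, where $z_i=(z_{id})_d$. Let $h$ be the binary entropy and $a=s/p$. Fano's inequality and concavity of $h$ give
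$$I(z_i;u_i\mid x_i)\ge p\{h(a)-h(a/4)\}\ge p\int_{a/4}^{a/2}\log\frac{1-v}v\,dv\ge\frac s4\log\frac ps.$$
On the other hand, $\mathbb E|\Gamma^{-1/2}u_i|^2\le K+s\Delta^2$. The Gaussian law maximizes entropy for a given second moment, so the same information is at most $\frac K2\log(1+s\Delta^2/K)$.

**Part (c).** Since $\bar\Delta^{-2}\sum_cb_cb_c^\top\preceq\Gamma$, we may write
$$\xi_i=\bar\Delta^{-1}\sum_c\chi_{ic}b_c+\xi_i',$$
with independent standard normal $\chi_{ic}$ and an independent Gaussian remainder. The data can therefore be generated from the independent blocks
$$\big(x_{id},\ \bar\Delta x_{id}e_{z_{id}}+(\chi_{ic})_{c\in\mathcal C_d}\big).$$

Let $Q_g$ be the law of a block $(x,o)$ under label $g$. For $g\ge1$, its density relative to $Q_0$ is $\exp(\bar\Delta xo_g-\bar\Delta^2x^2/2)$. Thus, for every $g\ge0$,
$$\frac{dQ_g}{dQ_0}\ge\exp\big(-\bar\Delta|x||o|-\bar\Delta^2x^2/2\big).$$
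Under $Q_0$, the vector $o$ is independent of $x$ and $\mathbb E|o|\le\sqrt k$. By Jensen's inequality, the right side has $Q_0$-integral at least $q_-$.

Hence $Q_g=q_-Q+(1-q_-)Q_g'$ for probability laws $Q$ and $Q'_g$, with $Q$ independent of $g$. An observer of the erasure experiment can simulate the data exactly, by drawing from $Q$ for an erased label and from $Q_g'$ for a revealed label $g$. This proves the lower bound.

For the upper bound, run Algorithm 1 and erase the labels with $|x_{id}|\le\tau$. These erasures are independent with probability $q_+$. Rename the clusters of each predictor uniformly at random. Except with probability $(np)^{-5}$, the result coincides with the erasure experiment for a uniformly renamed copy of the true array. Applying a minimax rule for that experiment completes the proof. ∎

### A.6. Proof of Proposition 1

Let $\operatorname{pen}$ be the sum of the two penalties in (2.2). It is a norm, and $\operatorname{pen}(v)\le\sum_i\lambda_i\|v^i\|_{\mathcal H,1}$ for every $v$. The assumptions on the labels give $\operatorname{pen}(\beta)\ge\frac p8\sum_i\lambda_i$.

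The array $\tilde\beta_d^i=x_{id}y_i/|x_i|^2$ has zero loss. Orthonormality gives $\|y_i\|_{\mathcal H}\le|x_i|$, so $\|\tilde\beta^i\|_{\mathcal H,1}\le\sqrt p\le p/16$. Hence $\operatorname{pen}(\hat\beta)\le\operatorname{pen}(\tilde\beta)\le\frac p{16}\sum_i\lambda_i$, and
$$\sum_i\lambda_i\|\hat\beta^i-\beta^i\|_{\mathcal H,1}\ge\operatorname{pen}(\beta)-\operatorname{pen}(\hat\beta)\ge\frac p{16}\sum_i\lambda_i.\qquad∎$$

## References

1. S. Sha, Y. Li, Simultaneous clustering and optimization in function-on-scalar regression, *AIMS Math.*, **10** (2025), 17518–17542.
2. R. F. Barber, M. Reimherr, T. Schill, The function-on-scalar LASSO with applications to longitudinal GWAS, *Electron. J. Stat.*, **11** (2017), 1351–1389.
3. Y. Chen, J. Goldsmith, R. T. Ogden, Variable selection in function-on-scalar regression, *Stat*, **5** (2016), 88–101.
4. D. Hallac, J. Leskovec, S. Boyd, Network Lasso: Clustering and optimization in large graphs, *Proc. KDD*, 2015, 387–396.
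5. A. Jung, N. Tran, Localized linear regression in networked data, arXiv:1903.11178.
6. S. Yagishita, J. Gotoh, Pursuit of the cluster structure of network Lasso: Recovery condition and non-convex extension, arXiv:2012.07491.
7. F. Li, H. Sang, Spatial homogeneity pursuit of regression coefficients for large datasets, *J. Am. Stat. Assoc.*, **114** (2019), 1050–1062.
8. X. Tang, F. Xue, A. Qu, Individualized multi-directional variable selection, arXiv:1709.05062.
9. Y. Li, Y. Liang, Learning mixtures of linear regressions with nearly optimal complexity, *Proc. COLT*, 2018.
10. Learning mixtures of linear regressions in polynomial time, arXiv:2612.50967.
11. D. Spielman, H. Wang, J. Wright, Exact recovery of sparsely-used dictionaries, *Proc. COLT*, 2012.
12. P. Awasthi, A. Vijayaraghavan, Towards learning sparsely used dictionaries with arbitrary supports, arXiv:1804.08603.
13. A. Novikov, S. White, Dictionary learning for the almost-linear sparsity regime, arXiv:2210.10855.
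14. R. D. Cook, S. Weisberg, Sliced inverse regression for dimension reduction: Comment, *J. Am. Stat. Assoc.*, **86** (1991), 328–332.
15. P. Chen, A. Fannjiang, G.-R. Liu, Phase retrieval by linear algebra, *SIAM J. Matrix Anal. Appl.*, **38** (2017), 854–868.
16. S. Verdú, *Multiuser detection*, Cambridge University Press, 1998.
17. D. Hsu, S. M. Kakade, T. Zhang, A tail inequality for quadratic forms of subgaussian random vectors, *Electron. Commun. Probab.*, **17** (2012), no. 52.
18. J. A. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.*, **12** (2012), 389–434.
19. R. Vershynin, Introduction to the non-asymptotic analysis of random matrices, arXiv:1011.3027.
20. C. Davis, W. M. Kahan, The rotation of eigenvectors by a perturbation. III, *SIAM J. Numer. Anal.*, **7** (1970), 1–46.
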